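\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[a4paper]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\meff}{m_{\mathrm{eff}}}
\newcommand{\NDDE}{\mathrm{NDDE}}
\newcommand{\DRN}{\mathrm{DRN}}
\newcommand{\one}{\mathbf{1}}
\setlist[enumerate,1]{label=(\alph*),font=\normalfont}

\title{\textbf{Memory Capacity as Width:\\ Universal Approximation through the\\ Bottleneck of a Neural DDE}}
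\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural delay differential equation (neural DDE) of width $m$ has an infinite-dimensional phase space. Kuehn and Kuntz proposed to measure its memory capacity by the product $K\tau$ of the Lipschitz constant and the delay. We determine how many dimensions this memory is worth. We let the affine input and output layers act on the whole phase space, bound their weights, and leave the depth free. Then there is an integer $\meff$, depending only on $m$ and $K\tau$, such that the networks are universal for maps $\R^n\to\R^q$ if and only if $\min\{n,q\}\le\meff$. For $K\tau\le 1/e$, this effective width equals $m$. For $K\tau>1/e$, it is the largest dimension in which the dynamics can expand volumes exponentially. It jumps by at least $\lfloor m/9\rfloor$ at $K\tau=1/e$, and it always satisfies $\lfloor mK\tau\rfloor\le\meff<mK\tau+m$. Thus memory overcomes every bottleneck, at the asymptotic rate of one dimension per neuron and unit of capacity. We also express the optimal depth, up to an additive constant, through the volume growth rate. The same universality criterion holds for densely connected residual networks with ReLU layers.
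\end{abstract}

\section{Introduction}

Universal approximation theorems for deep networks always come with a condition on the width. If all information has to pass through layers of $m$ neurons, then approximating every continuous map $\R^n\to\R^q$ requires $m\ge\max\{n,q\}$, whatever the activation function \cite{Cai}. Topological obstructions often make more neurons necessary. They have been studied for multilayer perceptrons \cite{Chu,Hwang}, for residual networks \cite{Tunnel,Zhou}, and for neural ODEs \cite{Dupont,Zhang}.

Long shortcut connections add a second resource, namely memory. In a densely connected residual network (DenseResNet), each layer reads several of its predecessors. The continuous-time counterpart is a neural DDE \cite{KK,Zhu}, based on the equation
\begin{equation}\label{eq:dde}
\dot y(t)=F(t,y_t),\qquad y_t(s)\coloneqq y(t+s),\quad s\in[-\tau,0],
\end{equation}
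with phase space $\CC\coloneqq C^0([-\tau,0],\R^m)$. Kuehn and Kuntz \cite{KK} call $K\tau$ the memory capacity, where $K$ is the Lipschitz constant of $F$. For $m=n\ge q$ and under bounds on the parameters, they show that a very small delay leaves the obstructions of neural ODEs in place, whereas a sufficiently large capacity allows Lipschitz maps to be represented exactly. They also show that their architecture is never universal if it has a bottleneck, $m<n$ or $m<q$.

The last statement comes from the input and output layers, which in \cite{KK} write a constant initial function and read the single vector $y(T)$. It leaves open how much the dynamics itself can transport. In practice, this is used: DenseNets classify from a concatenation of layers \cite{Huang}, and delay-based reservoirs and folded-in-time networks store many virtual neurons in the history of a single one \cite{Appeltant,Stelzer}. We therefore let both affine layers act on $\CC$ and ask:
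\begin{center}
\emph{How many dimensions of the phase space can a deep network of capacity $K\tau$ use?}
\end{center}
As in \cite{KK}, we bound the weights of the two layers. Without this bound, a single neuron with any positive delay would be universal (Lemma~\ref{lem:readout}). As usual for deep narrow networks, the depth is free.

Our main result, Theorem~\ref{th:main}, answers the question with one integer $\meff$: the architecture is universal if and only if $\min\{n,q\}\le\meff$. Explicitly, if the bottleneck is too narrow by the fraction $\nu=(\min\{n,q\}-m)/m>0$, then the architecture is
\begin{equation}\label{eq:intro}
\begin{aligned}
&\text{not universal} &&\text{if } K\tau\le\max\{1/e,\ \nu\},\\
&\text{universal} &&\text{if } K\tau>\max\{1/e,\ \nu+\nu\ln(1+1/\nu)\}.
\end{aligned}
\end{equation}
The two bounds always differ by less than one. For $\nu\le1/9$ they coincide, so the threshold is exactly $1/e$. A single neuron with integer capacity $K\tau$ has effective width exactly $K\tau$.

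The proof rests on the growth of volumes under \eqref{eq:dde}, a subject with a long history. Mallet-Paret \cite{MP} showed that compact invariant sets of DDEs are finite-dimensional, and Farmer \cite{Farmer} observed numerically that attractor dimensions grow linearly with the delay. Mallet-Paret and Nussbaum \cite{MPN} analyzed exterior powers of scalar equations with one delay. The closest quantitative estimates we know are those of Anikushin \cite{Anikushin}, who uses the Liouville trace formula in adapted metrics, and of Stavroulakis \cite{Stavroulakis}, who works in general normed spaces. We need an estimate for systems with arbitrary time-dependent delays that has the optimal leading constant, and we obtain it by counting disjoint paths in the graph of a DenseResNet.

Volume estimates only provide obstructions, since volume can grow while some direction is lost. The central step is a converse. For $K\tau<1/e$, the dynamics is dominated by $m$ slow directions \cite{Chicone,Driver}. We show that for every $K\tau>1/e$, a network can be restarted from an arbitrary state at a cost that does not depend on what it has computed before. Restarts allow us to spread any volume growth evenly over all directions. Averaging Lyapunov exponents by exchanging directions is a known idea in the absence of a dominated splitting \cite{BV}. Here the exchange has to be carried out exactly, by a DDE with the given Lipschitz constant.

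Section~\ref{sec:model} defines the architectures and Section~\ref{sec:results} states the results. Section~\ref{sec:volume} estimates the volume growth. Section~\ref{sec:approx} contains the restart construction and the proofs of the main theorems.

\section{Modeling of Neural DDEs with Full-State Layers}\label{sec:model}

We first define the continuous-time architecture and then show that it approximates the same maps as its discrete counterpart. Throughout, $m,n,q\in\mathbb N$ and $K,\tau,w,\tilde w\in(0,\infty)$ are fixed. The symbol $\norm{\cdot}$ stands for the max-norm of vectors, the sup-norm on $\CC$, and the induced operator norms. We write $\one=(1,\ldots,1)^\top\in\R^m$.

\subsection{Neural DDE Architectures}

A vector field $F:[0,T]\times\CC\to\R^m$ is called \emph{admissible} if it is measurable in $t$, $K$-Lipschitz in the second variable, and $F(\cdot,0)$ is bounded. For each initial function $y_0\in\CC$, equation \eqref{eq:dde} then has a unique Carath\'eodory solution, which is Lipschitz on $[0,T]$ (cf.~\cite{Hale}). We denote the solution map by $S_F:\CC\to\CC$, $y_0\mapsto y_T$.

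\begin{definition}[Neural DDE with Full-State Layers]
For a depth $T>0$, the class $\NDDE_T$ consists of all maps
\[
\Phi:\R^n\to\R^q,\qquad \Phi(x)=\widetilde W S_F(Wx+b)+\tilde b,
\]
where $F$ is admissible, $b\in\CC$, $\tilde b\in\R^q$, and $W:\R^n\to\CC$, $\widetilde W:\CC\to\R^q$ are linear with $\norm W\le w$ and $\norm{\widetilde W}\le\tilde w$. We set $\NDDE\coloneqq\bigcup_{T>0}\NDDE_T$.
\end{definition}

The layers of \cite{KK} are the special case in which $Wx+b$ is constant in time and $\widetilde W y_T$ depends only on $y(T)$. The union over $T$ is needed for universality, because every map in $\NDDE_T$ has Lipschitz constant at most $w\tilde we^{KT}$.

\subsection{DenseResNets}

\begin{definition}[DenseResNet with Full-State Layers]
The class $\DRN$ consists of the input-output maps of all networks
\[
h_{l+1}=h_l+f_l(h_{l-R},\ldots,h_l)\in\R^m,\qquad l=0,\ldots,L-1,
\]
with arbitrary $L\ge1$ and $R\ge0$, where each $f_l$ is a ReLU network with Lipschitz constant at most $K\tau/(R+1)$. The layers $(h_{-R},\ldots,h_0)$ are an affine function of the input, and the output is an affine function of $(h_{L-R},\ldots,h_L)$. The linear parts of these functions have norms at most $w$ and $\tilde w$.
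\end{definition}

Thus the memory capacity of a DenseResNet is the Lipschitz constant of its layer maps times the number of layers they read. Only the width $m$ of the layers $h_l$ is restricted, not the size of the networks $f_l$.

\begin{lemma}[Equivalence of the Two Models]\label{lem:discrete}
It holds $\DRN\subset\NDDE$, and every map in $\NDDE$ is a uniform limit of maps in $\DRN$ on each compact set.
\end{lemma}

\begin{proof}
Given a DenseResNet, let $\delta=\tau/(R+1)$ and
\[
F(t,u)\coloneqq\delta^{-1}f_l\big(u((l-R)\delta-t),\ldots,u(l\delta-t)\big),\qquad t\in[l\delta,(l+1)\delta).
\]
This vector field is admissible, and the piecewise linear function with $y(l\delta)=h_l$, extended constantly to $[-\tau,-R\delta]$, solves \eqref{eq:dde}. Interpolation and sampling have norm one, which gives the inclusion.

Conversely, let $F$ be admissible and $\delta=\tau/R$. Let $\mathcal I$ denote linear interpolation of $R+1$ vectors on the equidistant grid in $[-\tau,0]$. The maps
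\[
f_l\coloneqq\frac{R}{R+1}\int_{l\delta}^{(l+1)\delta}F(t,\mathcal I(\cdot))\,\dd t,\qquad 0\le l<L\coloneqq\lfloor T/\delta\rfloor,
\]
have Lipschitz constant $\kappa=K\tau/(R+1)$. For inputs in a compact set, the solutions of \eqref{eq:dde} are uniformly bounded and equicontinuous. Hence their grid values satisfy the recursion up to errors $o(\delta)$, uniformly as $R\to\infty$. Use the sampled input layer and the output weights $\widetilde W\mathcal I$. By the discrete Gr\"onwall inequality, the input-output maps converge uniformly. Finally, each component $f$ of $f_l$ is on compact sets a uniform limit of functions $\min_k(f(v_k)+\kappa\norm{\cdot-v_k})$ with finitely many points $v_k$. These are ReLU networks with Lipschitz constant $\kappa$.
\end{proof}

\section{Overview and Results}\label{sec:results}

In this section, we introduce the volume growth rate and use it to characterize universality and the optimal depth. A class of maps has the \emph{universal approximation property} if it approximates every continuous map $\R^n\to\R^q$ uniformly on each compact set. It has the \emph{universal embedding property} if it contains every globally Lipschitz map $\R^n\to\R^q$.

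\subsection{The Volume Growth Rate}

A continuous path $z:[-\tau,T]\to\R^m$ is called \emph{admissible} if it is Lipschitz on $[0,T]$ and
\begin{equation}\label{eq:adm}
\norm{\dot z(t)}\le K\norm{z_t}\qquad\text{for almost every }t\in[0,T].
\end{equation}
The difference of two solutions of \eqref{eq:dde} is admissible. We identify a linear map $E:\R^d\to\CC$ with a continuous function $E:[-\tau,0]\to\R^{m\times d}$. The \emph{rows of $E$} are the rows of all the matrices $E(s)$. Its \emph{volume} $V(E)$ is the largest absolute value of a determinant formed from $d$ of these rows. It is positive exactly if $E$ is injective.

\begin{definition}[Frames and Volume Growth Rate]
A $d$-frame of length $T$ is a function $\gamma:[-\tau,T]\to\R^{m\times d}$ such that the path $\gamma(\cdot)x$ is admissible for every $x\in\R^d$. We define
\[
\Omega_d(T)\coloneqq\sup_\gamma\frac{V(\gamma_T)}{V(\gamma_0)},\qquad
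\Lambda_d\coloneqq\lim_{T\to\infty}\frac1T\ln\Omega_d(T),
\]
where the supremum runs over all $d$-frames of length $T$ with $V(\gamma_0)>0$.
\end{definition}

For example, any $d$ solutions of a linear DDE with Lipschitz constant $K$ form a frame. Lemma~\ref{lem:basic} shows that the limit exists and that $\Lambda_d=dK$ for $d\le m$. By rescaling time, $\tau\Lambda_d$ depends only on $d$, $m$ and $K\tau$.

\begin{theorem}[Bounds for the Volume Growth Rate]\label{th:rate}
Let $d=m+N$ with $N\ge1$. For all $a\in(0,mK\tau/d\,]$ and $\theta\in(0,1]$, it holds
\begin{equation}\label{eq:rate}
mK-NK\,\frac{a-\ln a}{K\tau-a}\ \le\ \Lambda_d\ \le\ \frac{mK}{\theta}-\frac N\tau\,(1-\ln\theta).
\end{equation}
\end{theorem}

The theorem is proven in Section~\ref{sec:volume}. The choices $a=\theta=1$ and $a=mK\tau/d$, $\theta=mK\tau/N$ give
\begin{align}
mK-\frac{N}{\tau-1/K}&\le\Lambda_d\le mK-\frac N\tau &&\text{if } d\le mK\tau,\label{eq:low}\\
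\frac d\tau\ln\frac{mK\tau}{d}&\le\Lambda_d\le\frac N\tau\ln\frac{mK\tau}{N} &&\text{if } N\ge mK\tau.\label{eq:high}
\end{align}
By \eqref{eq:low}, each dimension beyond the first $m$ lowers the maximal rate $mK$ of an ODE by about $1/\tau$.

\subsection{Universal Approximation and the Effective Width}

\begin{theorem}[Effective Width]\label{th:main}
Define
\[
\meff\coloneqq\begin{cases}m&\text{if }K\tau\le1/e,\\ \max\{d\in\mathbb N:\Lambda_d>0\}&\text{if }K\tau>1/e.\end{cases}
\]
For all weight bounds $w,\tilde w>0$, the following statements are equivalent.
\begin{enumerate}
\item $\NDDE$ has the universal approximation property.
\item $\NDDE$ has the universal embedding property.
\item $\DRN$ has the universal approximation property.
\item $\min\{n,q\}\le\meff$.
\end{enumerate}
\end{theorem}

The maximum is finite by \eqref{eq:high}. The proof is given in Section~\ref{sec:proof}.

\begin{corollary}[Explicit Thresholds]\label{cor:explicit}
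Let $\nu\coloneqq(\min\{n,q\}-m)/m$.
\begin{enumerate}
\item If $\nu>0$, then both statements in \eqref{eq:intro} hold.
\item If $0<\nu\le1/9$, then $\NDDE$ is universal if and only if $K\tau>1/e$.
\item It holds $\lfloor mK\tau\rfloor\le\meff<mK\tau+m$. In particular, $\meff=K\tau$ if $m=1$ and $K\tau\in\mathbb N$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $d=\min\{n,q\}$ and $N=\nu m\ge1$. If $K\tau\le\nu$, then \eqref{eq:rate} with $\theta=1$ gives $\Lambda_d\le0$. If $mK\tau>N+N\ln(d/N)$, then $a=N/d$ is allowed in \eqref{eq:rate}. The lower bound has the sign of $mK\tau-da+N\ln a$, which is positive. By Theorem~\ref{th:gain} below, for $K\tau>1/e$ universality is equivalent to $\Lambda_d>0$. Together with Theorem~\ref{th:main} for $K\tau\le 1/e$, this proves (a).

The function $\nu+\nu\ln(1+1/\nu)$ is increasing, and its value at $1/9$ is $(1+\ln10)/9<0.3670<1/e$. This gives (b). Part (c) follows from (a), from $\nu\ln(1+1/\nu)<1$, and from $\meff\ge m$.
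\end{proof}

\begin{remark}[The Role of $1/e$]
\normalfont The case distinction in Theorem~\ref{th:main} is essential. For any fixed $K\tau>0$, the computation above gives $\Lambda_{m+1}>0$ once $m$ is large. For $K\tau\le1/e$, this volume growth cannot be used. Immediately above $1/e$ all of it can be used, which causes the jump of $\meff$.
\end{remark}

\subsection{Optimal Depth and Optimal Weights}

Theorem~\ref{th:main} follows from a quantitative statement. It determines, up to a constant factor, the largest Lipschitz constant for which all maps can be realized at a given depth. The hardest target turns out to be linear. For $d=\min\{n,q\}$ and $K_\Psi>0$, let
\[
\Psi^{\rm lin}(x)\coloneqq K_\Psi\,(x_1,\ldots,x_d,0,\ldots,0),\qquad
\mathcal E_T\coloneqq\inf_{\Phi\in\NDDE_T}\ \max_{x\in[-1,1]^n}\norm{\Phi(x)-\Psi^{\rm lin}(x)}.
\]

\begin{theorem}[Optimal Gain]\label{th:gain}
Let $d=\min\{n,q\}$. If $K\tau>1/e$ or $d\le m$, then there is a constant $C$, depending only on $m,n,q,K,\tau$, with the following properties.
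\begin{enumerate}
\item For $T\ge C$, the class $\NDDE_T$ contains every map $\Psi:\R^n\to\R^q$ with Lipschitz constant $K_\Psi\le C^{-1}w\tilde w\,e^{\Lambda_dT/d}$.
\item For all $T>0$, it holds $\mathcal E_T\ge K_\Psi-Cw\tilde w\,e^{\Lambda_dT/d}$.
\end{enumerate}
If $K\tau\le1/e$ and $d>m$, then $\mathcal E_T\ge K_\Psi-w\tilde w\,e^{1-T/\tau}$ for all $T>0$.
\end{theorem}

In the universal regime, the smallest depth that suffices for all maps with Lipschitz constant $K_\Psi\ge w\tilde w$ is therefore
\[
T=\frac{d}{\Lambda_d}\ln\frac{K_\Psi}{w\tilde w}+O(1),
\]
both for approximation and for exact representation. If $K\tau>1/e$ and $\Lambda_d<0$, the weights have to compensate for the depth, and the smallest sufficient product $w\tilde w$ is comparable to $K_\Psi e^{\abs{\Lambda_d}T/d}$ for large $T$. The estimates \eqref{eq:low} and \eqref{eq:high} make both statements explicit.

\section{Volume Growth in Delay Differential Equations}\label{sec:volume}

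After collecting some elementary facts, we prove the two inequalities of Theorem~\ref{th:rate}.

\subsection{Basic Properties of Frames}

By Gr\"onwall's inequality, an admissible path satisfies
\begin{equation}\label{eq:gronwall}
\norm{z_t}\le e^{Kt}\norm{z_0},\qquad\norm{z(t)-z(0)}\le(e^{Kt}-1)\norm{z_0}\qquad\text{for }t\in[0,T].
\end{equation}
The integrated form of \eqref{eq:adm} shows that uniform limits of admissible paths are admissible. For linear $E:\R^d\to\CC$, let $B(E)$ be the convex hull of the rows of $E$ and their negatives. This set is compact.

\begin{lemma}[Volumes and Frames]\label{lem:basic}
Let $E:\R^d\to\CC$ be linear.
\begin{enumerate}
\item A row vector $g$ lies in $B(E)$ if and only if $\abs{gx}\le\norm{Ex}$ for all $x$. Any $d$ vectors in $B(E)$ have a determinant of modulus at most $V(E)$.
\item It holds $V(EM)=\abs{\det M}V(E)$ for $M\in\R^{d\times d}$, and $V(E)\le\norm E^d$.
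\item If $V(E)>0$, there is an invertible $M$ with $\norm{EM}\le1$ and $V(EM)=d^{-d}$.
\item The function $\Omega_d$ is submultiplicative, the limit $\Lambda_d$ exists, and $e^{\Lambda_dT}\le\Omega_d(T)\le e^{dKT}$. For $d\le m$, equality holds throughout.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the separation theorem and multilinearity. For (b), note that the rows of $E$ have $\ell^1$-norm at most $\norm E$ and use Hadamard's inequality. For (c), let $G$ be a matrix of rows of $E$ with $\abs{\det G}=V(E)$. By Cramer's rule, all rows of $EG^{-1}$ lie in $[-1,1]^d$, so $M=G^{-1}/d$ is suitable.

By (a) and \eqref{eq:gronwall}, every frame satisfies $B(\gamma_T)\subset e^{KT}B(\gamma_0)$, and hence $V(\gamma_T)\le e^{dKT}V(\gamma_0)$. Splitting a frame at an intermediate time gives submultiplicativity. Fekete's lemma yields $\Lambda_d=\inf_{T>0}T^{-1}\ln\Omega_d(T)$. For $d\le m$, the frame $\gamma(t)x=e^{Kt}(x,0)$ attains the upper bound.
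\end{proof}

\subsection{An Upper Bound via Disjoint Paths}

The upper bound in \eqref{eq:rate} follows from Lemma~\ref{lem:basic}(d) and the next proposition. For $N=0$ and $\theta=1$, it is the bound that Liouville's formula gives for ODEs.

\begin{proposition}[Volume Inequality]\label{prop:volume}
For $d=m+N$, $N\ge0$, and $\theta\in(0,1]$, it holds
\[
\Omega_d(\tau)\le\theta^N\exp(mK\tau/\theta-N).
\]
\end{proposition}

We use the Lindstr\"om--Gessel--Viennot lemma \cite{GV,Lindstrom}. In a finite acyclic directed graph with edge weights, let $P_{\xi\eta}$ be the sum of the weights of all paths from $\xi$ to $\eta$, where the weight of a path is the product of its edge weights. The lemma states that each minor of $P$ is a signed sum of the weights of the systems of vertex-disjoint paths that join its row set to its column set.

\begin{proof}
Let $\gamma$ be a $d$-frame of length $\tau$. We proceed in three steps.
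\begin{enumerate}[label=\arabic*.]
\item \textbf{A recursion for the rows.} Fix an integer $R>K\tau$, and let $\delta=\tau/R$ and $\kappa=K\delta/(1-K\delta)$. Let $g_{(i,l)}$ be the $i$-th row of $\gamma(l\delta)$ for $0\le l\le R$. For $z=\gamma(\cdot)x$ and $l\ge1$, put
\[
\mu=\max_{[-\tau,l\delta]}\norm z,\qquad \mu'=\max\{\norm{z_0},\norm{z(\delta)},\ldots,\norm{z((l-1)\delta)}\}.
\]
The path $z$ is $K\mu$-Lipschitz on $[0,l\delta]$. Hence $\mu\le\mu'+K\delta\mu$, and $\norm{z(l\delta)-z((l-1)\delta)}\le\kappa\mu'$. This holds for all $x$, so the separation theorem gives
\begin{equation}\label{eq:recursion}
g_{(i,l)}=g_{(i,l-1)}+\sum_\eta a_{(i,l),\eta}\,g_\eta,\qquad\sum_\eta\abs{a_{(i,l),\eta}}\le\kappa.
\end{equation}
Here $\eta$ runs over the pairs $(j,k)$ with $1\le k<l$ and over a finite set of additional labels, for which $g_\eta$ is a row of $\gamma_0$.

\item \textbf{Expansion in disjoint paths.} Form a graph whose vertices are the pairs $(i,l)$ and the additional labels. We say that $(i,l)$ lies on line $i$ at level $l$. For $l\ge1$, draw an edge of weight $1$ from $(i,l)$ to $(i,l-1)$, and a \emph{skip edge} of weight $a_{(i,l),\eta}$ from $(i,l)$ to each $\eta$ in \eqref{eq:recursion}. A skip edge is an \emph{exit edge} if it ends at an additional label, and an \emph{inner edge} otherwise. The absolute weights of all skip edges sum to at most $mR\kappa$.

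The sinks of the graph carry rows of $\gamma_0$, and \eqref{eq:recursion} gives $g_\xi=\sum_{\eta\text{ sink}}P_{\xi\eta}g_\eta$. Fix distinct pairs $\xi_1,\ldots,\xi_d$. By the Cauchy--Binet formula and the Lindstr\"om--Gessel--Viennot lemma,
\begin{equation}\label{eq:Z}
\abs{\det(g_{\xi_1},\ldots,g_{\xi_d})}\le Z\cdot V(\gamma_0),
\end{equation}
where $Z$ is the total absolute weight of all systems of vertex-disjoint paths from $\xi_1,\ldots,\xi_d$ to sinks. Such a system is determined by the set of skip edges it uses.

\item \textbf{Summation over the exit edges.} Fix a set $I$ that is the set of inner edges of at least one system. Call the vertices $\xi_1,\ldots,\xi_d$ and the endpoints of the edges in $I$ \emph{entries}. By disjointness, these are $d+\abs I$ distinct vertices. The \emph{block} of an entry consists of the entry and the vertices below it on its line, down to but excluding the next entry, or down to level $0$ if there is none. The blocks are disjoint and depend only on $I$.

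Consider any system with inner edges $I$. From an entry, a path runs down its line until it takes a skip edge or reaches level $0$. It cannot run into the next entry. Therefore, every used skip edge starts in a block, at most one starts in each block, and exactly one starts in each block that does not reach level $0$.

At most $m$ blocks reach level $0$, and $\abs I$ blocks contain the start of an edge in $I$. Hence we can mark $(d+\abs I)-m-\abs I=N$ blocks, depending only on $I$, in each of which the system uses exactly one exit edge. Let $b_J$ be the total absolute weight of the exit edges that start in the block $J$, and let $b$ be that of all exit edges. The sum over all possible sets of exit edges is at most
\[
\prod_{J\text{ marked}}b_J\prod_{J\text{ unmarked}}(1+b_J)\le\theta^Ne^{b/\theta-N},
\]
because $b_J\le\theta e^{b_J/\theta-1}$ and $1+b_J\le e^{b_J/\theta}$.

The sum of the absolute weights of all sets $I$ is at most $e^{b'}\le e^{b'/\theta}$, where $b'$ is the total absolute weight of the inner edges. Since $b+b'\le mR\kappa$, we obtain $Z\le\theta^Ne^{mR\kappa/\theta-N}$.
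\end{enumerate}
As $R\to\infty$, we have $R\kappa\to K\tau$, and the rows $g_{(i,l)}$ approximate every row of $\gamma_\tau$. The claim follows from \eqref{eq:Z}.
\end{proof}

\subsection{A Lower Bound via a Shift Register}

For the lower bound, the $m$ neurons take turns. Each one copies a stored value just before it leaves the memory, and then amplifies its own state until its next turn.

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:rate}]
Let $\sigma=(\tau-a/K)/N$ and $h=e^{mK\sigma-a}$. The condition $a\le mK\tau/d$ is equivalent to $a/K\le m\sigma$. Define row vectors $v_j\in\R^d$, $j\in\mathbb Z$, by taking $v_1,\ldots,v_d$ to be the standard basis and solving
\[
v_j=h\,(v_{j-m}+a\,v_{j-d})
\]
in both directions. There is a matrix $M$ with $v_jM=v_{j+1}$ for all $j$. It is a companion matrix with $\abs{\det M}=ha$.

For $j\equiv i \pmod m$ and $t=(j-m)\sigma+s$ with $s\in[0,m\sigma]$, define the $i$-th row of $\gamma(t)$ as
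\[
g_i(t)=\begin{cases}v_{j-m}+Ks\,v_{j-d}&\text{if }s\le a/K,\\ e^{Ks-a}(v_{j-m}+a\,v_{j-d})&\text{if }s\ge a/K.\end{cases}
\]
Then $g_i$ is continuous with $g_i(j\sigma)=v_j$. In the second case, $\dot g_i=Kg_i$. In the first case, $\dot g_i=Kv_{j-d}$, and $v_{j-d}$ is a row of $\gamma$ at the time $(j-d)\sigma=t-(N\sigma+s)\in[t-\tau,t]$. Hence $\gamma$ is a frame of any length.

If $\gamma_0x=0$, then \eqref{eq:gronwall} gives $v_jx=0$ for all $j\ge1$, so $x=0$. Thus $V(\gamma_0)>0$. Since $\gamma(t+m\sigma)=\gamma(t)M^m$, it follows that
\[
\Lambda_d\ge\frac{\ln(ha)}{\sigma}=mK-NK\,\frac{a-\ln a}{K\tau-a}.\qedhere
\]
\end{proof}

In particular, $\Lambda_d$ is finite and $\Omega_d(T)>0$ for all $d$ and $T$.

\section{Approximation of Lipschitz Maps}\label{sec:approx}

In this section, we prove Theorems~\ref{th:main} and~\ref{th:gain}. Section~\ref{sec:obstructions} derives the two obstructions. Sections~\ref{sec:construction} and~\ref{sec:restart} provide the building blocks of the networks, and Section~\ref{sec:closing} shows that almost extremal frames can be used in these blocks.

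\subsection{Necessary Conditions for Approximation}\label{sec:obstructions}

\begin{lemma}[Volume Obstruction]\label{lem:obstruction}
For $d=\min\{n,q\}$, it holds $\mathcal E_T\ge K_\Psi-w\tilde w\,\Omega_d(T)^{1/d}$.
\end{lemma}

\begin{proof}
Setting the last $n-d$ inputs to zero and discarding the last $q-d$ outputs, we may assume $n=q=d$. Let $\Phi\in\NDDE_T$, with solutions $y(\cdot,x)$. By Rademacher's theorem, at almost every $x$ the map $\Phi$ and the maps $y(t,\cdot)$ with rational $t\in[0,T]$ are all differentiable. Fix such an $x$.

For $v\in\R^d$, the difference quotients $(y(\cdot,x+sv)-y(\cdot,x))/s$ are admissible with initial function $Wv$. They are therefore uniformly Lipschitz on $[0,T]$. As $s\to0$, they converge at rational times, and hence uniformly, to an admissible path that is linear in $v$. This defines a frame $\gamma$ with $\gamma_0=W$ and $\Phi'(x)=\widetilde W\gamma_T$. The rows of $\Phi'(x)$ lie in $\tilde wB(\gamma_T)$, so Lemma~\ref{lem:basic} gives
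\begin{equation}\label{eq:jacobian}
\abs{\det\Phi'(x)}\le\tilde w^dV(\gamma_T)\le(w\tilde w)^d\,\Omega_d(T).
\end{equation}
Suppose $\norm{\Phi(x)-K_\Psi x}\le\eps<K_\Psi$ on $[-1,1]^d$. If $\norm p\le K_\Psi-\eps$, then $x\mapsto(p+K_\Psi x-\Phi(x))/K_\Psi$ maps the cube into itself. By Brouwer's theorem, $p\in\Phi([-1,1]^d)$. The area formula and \eqref{eq:jacobian} now yield $(K_\Psi-\eps)^d\le(w\tilde w)^d\Omega_d(T)$.
\end{proof}

The second obstruction uses the exponential weight $e^{t/\tau}$ from the theory of small delays \cite{Driver}.

\begin{lemma}[Small Memory Capacity]\label{lem:small}
If $K\tau\le1/e$ and $\min\{n,q\}>m$, then $\mathcal E_T\ge K_\Psi-w\tilde w\,e^{1-T/\tau}$.
\end{lemma}

\begin{proof}
We may assume $n=q=m+1$. Let $\Phi\in\NDDE_T$. By the Borsuk--Ulam theorem, there is $x$ with $\norm x=1$ such that $z=y(\cdot,x)-y(\cdot,-x)$ vanishes at time $T$. Let $r(t)=e^{t/\tau}\norm{z(t)}$, and let $r^*$ be its maximum on $[-\tau,T]$. For almost every $t\in[0,T]$,
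\[
\dot r\ge r/\tau-Ke^{t/\tau}\norm{z_t}\ge r/\tau-Ker^*\ge-(r^*-r)/\tau.
\]
If $r$ equals $r^*$ at some time in $[0,T]$, it stays equal to $r^*$ by Gr\"onwall's inequality, and then $r^*=r(T)=0$. Otherwise the maximum is attained in $[-\tau,0]$. In both cases $r^*\le\norm{z_0}\le2w$. Hence
\[
\norm{\Phi(x)-\Phi(-x)}\le\tilde w\norm{z_T}\le2w\tilde we^{1-T/\tau},
\]
whereas $\norm{\Psi^{\rm lin}(x)-\Psi^{\rm lin}(-x)}=2K_\Psi$.
\end{proof}

\subsection{Construction of Vector Fields}\label{sec:construction}

We build networks by prescribing their trajectories. The vector field is then given by McShane's extension formula \cite{McShane}.

\begin{lemma}[Realization of Trajectories]\label{lem:realize}
Let $y(\cdot,x)\in C^0([-\tau,T],\R^m)$ depend continuously on $x\in\R^k$ and be Lipschitz on $[0,T]$ for each $x$. If all differences $y(\cdot,x)-y(\cdot,x')$ are admissible, then all paths $y(\cdot,x)$ solve \eqref{eq:dde} for one admissible vector field.
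\end{lemma}

\begin{proof}
Outside a null set of times, the derivatives exist and \eqref{eq:adm} holds for all $x,x'\in\mathbb Q^k$. Set $F=0$ on this null set, and elsewhere
\[
F_i(t,u)\coloneqq\inf_{x\in\mathbb Q^k}\big(\dot y_i(t,x)+K\norm{u-y_t(\cdot,x)}\big),\qquad i=1,\ldots,m.
\]
By \eqref{eq:adm}, the infimum is finite and $F(t,y_t(\cdot,x))=\dot y(t,x)$ for $x\in\mathbb Q^k$. The field is measurable in $t$ and $K$-Lipschitz in $u$. Comparison with $y(\cdot,0)$ shows that $F(\cdot,0)$ is bounded. The integral form of \eqref{eq:dde} extends to all $x$ by continuity.
\end{proof}

For maps $P,Q:\R^k\to\CC$, we write $P\xrightarrow{T}Q$ if $Q=S_F\circ P$ for an admissible vector field $F$ on $[0,T]$. Such transitions can be concatenated. They remain valid if both sides are composed with the same map from the right. They also remain valid if both sides are multiplied by $\alpha>0$, using the vector field $\alpha F(t,\cdot/\alpha)$. By Lemma~\ref{lem:realize}, every frame gives a transition $\gamma_0\xrightarrow{T}\gamma_T$.

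For $0<\rho<\tau$, we call a linear map $E:\R^k\to\CC$ \emph{$\rho$-visible} if
\[
\max_{s\in[-\tau+\rho,0]}\norm{E(s)x}\ge\norm x\qquad\text{for all }x\in\R^k.
\]
This means that $x$ stays in the memory for at least the time $\rho$. An example is the \emph{standard encoder} $E^{(k)}$. It interpolates linearly between the values $E^{(k)}(0)x=0$ and $E^{(k)}(-\frac{j\tau}{2k})x=x_j\one$, $j=1,\ldots,k$, and is constant on $[-\tau,-\tau/2]$. It is $\tau/2$-visible, and $\norm{E^{(k)}}=V(E^{(k)})=1$.

\begin{lemma}[Readout]\label{lem:readout}
Let $E:\R^k\to\CC$ be $\rho$-visible and let $\psi:\R^k\to\R^q$ be $1$-Lipschitz. Then there are a transition $E\xrightarrow{\rho}Q$ and a linear map $\Gamma:\CC\to\R^q$ with $\Gamma\circ Q=\psi$ and $\norm\Gamma\le2q/(K\rho)$.
\end{lemma}

\begin{proof}
Start from $Ex$ and set $\dot y(t,x)=K\psi_j(x)\one$ on the $j$-th of $q$ equal subintervals of $[0,\rho]$. The differences are admissible by visibility. The increment of $y_1$ over the $j$-th subinterval is $K\rho\,\psi_j(x)/q$, which defines $\Gamma$.
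\end{proof}

\subsection{Restarting the Dynamics}\label{sec:restart}

The next proposition is the only place where $K\tau>1/e$ enters the construction. From any visible state, the network can continue as if it had been started by an arbitrary Lipschitz encoder. No upper bound on the norm or the regularity of the visible state is required.

\begin{proposition}[Restart at Fixed Cost]\label{prop:restart}
Let $K\tau>1/e$, $k\in\mathbb N$ and $0<\rho<\tau$. There are $T_0,\eps>0$, depending only on $K,\tau,k,\rho$, with the following property. If $E:\R^k\to\CC$ is $\rho$-visible, $P:\R^k\to\CC$ is $1$-Lipschitz, and $P\xrightarrow{T}Q$ with $T\ge2\tau$, then
\[
E\xrightarrow{T+T_0}\eps Q.
\]
If the first transition is given by a frame, then so is the second.
\end{proposition}

\begin{proof}
We drive the current value $E(0)x$ to zero while a small, rapidly decaying signal keeps a copy of $x$ in the memory. Then we switch to the new trajectory.
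\begin{enumerate}[label=\arabic*.]
\item \textbf{The descent.} Fix $K'<K$ with $K'\tau>1/e$. Choose $R\ge1$ so large that $\delta\coloneqq\tau/(R+1)\le\rho$ and $\kappa\coloneqq K'\delta>R^R/(R+1)^{R+1}$. This is possible because $(R/(R+1))^R\to1/e$. Define
\[
u_0=\cdots=u_R=1,\qquad u_{l+1}=\max\{u_l-\kappa u_{l-R},0\}\quad\text{for }l\ge R.
\]
Then $u_L=0$ for some $L>R$. This is the oscillation criterion of Erbe and Zhang \cite{EZ}, whose proof we recall. If all $u_l$ were positive, the ratios $r_l=u_{l+1}/u_l\in(0,1]$ would satisfy $r_l=1-\kappa/(r_{l-R}\cdots r_{l-1})$. Their upper limit $r$ would be positive and satisfy $r\le1-\kappa r^{-R}$. This gives the contradiction $\kappa\le r^R(1-r)\le R^R/(R+1)^{R+1}$.

Let $u$ be the piecewise linear function with $u(l\delta)=u_l$. Let $I_l=[(l-1)\delta,l\delta]$ for $1\le l\le L+1$, and put $t_1=(L+1)\delta$ and $T_0=t_1-\tau>0$.

\item \textbf{The copy.} On $[-1,-\frac12]$, let $p$ be a piecewise linear loop of row vectors that starts and ends at $0$ and visits $\pm2$ times each unit vector of $\R^k$. Extend it to $[-1,0]$ by $p(s/2)=p(s)/2$ and $p(0)=0$. Then $p$ is Lipschitz, say $\abs{\dot p(s)v}\le C_p\norm v$. Moreover,
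\begin{equation}\label{eq:marker}
\max_{[-s,0]}p(\cdot)v\ge s\norm v,\qquad\min_{[-s,0]}p(\cdot)v\le-s\norm v\qquad\text{for }s\in[0,1],\ v\in\R^k.
\end{equation}
Indeed, if $2^{-j}\le s<2^{1-j}$, then $p(\cdot)v$ takes the values $\pm2^{1-j}\norm v$ on $[-2^{-j},-2^{-j-1}]$. Now choose first $\vartheta>0$ and then $\eps>0$ such that
\begin{equation}\label{eq:constants}
\vartheta C_p\le\tfrac12(K-K')\delta,\qquad
\eps e^{K\tau}\le\tfrac12(K-K')\delta\,\vartheta^L,\qquad
\eps e^{K\tau}(1+K\tau)\le\vartheta^{L+1}.
\end{equation}
For $t\in I_l$, let $\eta(t)x\coloneqq\vartheta^l\,(p(t/\delta-l)x)\,\one$. This function vanishes at all multiples of $\delta$.

\item \textbf{The new trajectories.} Let $Y(\cdot,x)$ be the solutions of the transition $P\xrightarrow{T}Q$. Let $\chi$ vanish on $[0,L\delta]$ and increase linearly to $1$ on $I_{L+1}$. Define
\[
y(t,x)\coloneqq\begin{cases}
E(t)x&\text{for }t\in[-\tau,0],\\
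u(t)E(0)x+\eta(t)x+\eps\chi(t)Y(\tau,x)&\text{for }t\in[0,t_1],\\
\eps Y(t-T_0,x)&\text{for }t\in[t_1,T+T_0].
\end{cases}
\]
These paths are continuous in $t$ and $x$, and linear in $x$ if $Y$ is. Since $T\ge2\tau$, their final state is $\eps Q(x)$. By Lemma~\ref{lem:realize}, it remains to show that $z=y(\cdot,x)-y(\cdot,x')$ is admissible. Write $v=x-x'$, $\xi=E(0)v$ and $Z=Y(\cdot,x)-Y(\cdot,x')$. By \eqref{eq:gronwall},
\begin{equation}\label{eq:Zbounds}
\norm{Z(t)}\le e^{K\tau}\norm v,\qquad\norm{\dot Z(t)}\le Ke^{K\tau}\norm v\qquad\text{on }[0,\tau].
\end{equation}

\item \textbf{Admissibility on $[0,t_1]$.} Let $t\in I_l$. We first show that
\begin{equation}\label{eq:copy}
\norm{z_t}\ge\vartheta^{l-1}\norm v.
\end{equation}
For $l=1$, this follows from visibility and $\delta\le\rho$. For $l\ge2$, the interval $I_{l-1}$ lies in $[t-\tau,t]$, and $z=u\xi+\eta v$ there with $u\ge0$. By \eqref{eq:marker}, the first component of $\eta v$ reaches both values $\pm\vartheta^{l-1}\norm v$ on $I_{l-1}$. Choosing the sign of $\xi_1$ gives \eqref{eq:copy}.

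Next, $\abs{\dot u(t)}\,\norm\xi\le K'\norm{z_t}$. For $l\le R$ the left side vanishes. For $l>R$, we have $\abs{\dot u(t)}\le K'u_{l-1-R}$, and $z$ takes the value $u_{l-1-R}\,\xi$ at the time $l\delta-\tau\in[t-\tau,t]$.

Finally, $\norm{\dot\eta v}\le\vartheta^lC_p\norm v/\delta$. The term $\eps\dot\chi Z(\tau)$ occurs only for $l=L+1$, and its norm is at most $\eps e^{K\tau}\norm v/\delta$. By \eqref{eq:constants} and \eqref{eq:copy}, each of these two terms is at most $\frac12(K-K')\norm{z_t}$. Altogether, $\norm{\dot z(t)}\le K\norm{z_t}$.

\item \textbf{Admissibility after $t_1$.} Here $z$ agrees with the shifted admissible path $\eps Z$. It suffices to show that the earlier part of $z$ is at least as large as that of $\eps Z$, in the sense that
\begin{equation}\label{eq:dominate}
\max_{[t_1-s,t_1]}\norm z\ge\eps\max_{[\tau-s,\tau]}\norm Z\qquad\text{for all }s\in[0,\tau].
\end{equation}
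On the subinterval $[t_1-s\delta/\tau,t_1]\subset I_{L+1}$, we have $z=\eta v+\eps\chi Z(\tau)$ with $\chi\ge1-s/\tau$. Use \eqref{eq:marker} with the sign of a component of $Z(\tau)$ of largest modulus. Together with \eqref{eq:constants} and \eqref{eq:Zbounds}, this gives
\[
\max_{[t_1-s,t_1]}\norm z\ge\vartheta^{L+1}\frac s\tau\norm v+\eps\Big(1-\frac s\tau\Big)\norm{Z(\tau)}
\ge\eps\big(\norm{Z(\tau)}+Ke^{K\tau}s\norm v\big).
\]
The Lipschitz bound in \eqref{eq:Zbounds} now yields \eqref{eq:dominate}.\qedhere
\end{enumerate}
\end{proof}

\subsection{Almost Extremal Frames}\label{sec:closing}

A restart requires a visible state. An arbitrary frame might keep its volume in the oldest part of the memory, where it is about to be lost. The next lemma shows that almost extremal frames can be chosen without this defect. Its second part is an analog of the boundedness of normalized irreducible matrix semigroups (cf.~\cite{Jungers}), and it settles the borderline case $\Lambda_d=0$.

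\begin{lemma}[Visible Extremal Frames]\label{lem:frames}
Let $K\tau>1/e$ and $d\in\mathbb N$. There are constants $\rho\in(0,\tau)$ and $c_0,C_0>0$ with the following properties.
\begin{enumerate}
\item For each $t\ge2\tau$, there is a $d$-frame of length $t$ with $\norm{\gamma_0}\le1$ and $\gamma_t=EM$, where $E$ is $\rho$-visible and $M\in\R^{d\times d}$ satisfies $\abs{\det M}\ge c_0\,\Omega_d(t)$.
\item For all $t>0$, it holds $\Omega_d(t)\le C_0e^{\Lambda_dt}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(b) and (c), the supremum defining $\Omega_d$ may be taken over frames with $\norm{\gamma_0}\le1$ and $V(\gamma_0)=d^{-d}$, which we call normalized. Let $t\ge2\tau$, and let $T_1,\eps_1$ be the constants of Proposition~\ref{prop:restart} for dimension $d$ and visibility $\tau/2$. Each normalized frame $\gamma$ of length $t$ yields a frame from $E^{(d)}$ to $\eps_1\gamma_t$. Hence $\Omega_d(t+T_1)\ge(\eps_1/d)^d\,\Omega_d(t)$. By Lemma~\ref{lem:basic}(d),
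\[
\Omega_d(t+s)\ge c_1\Omega_d(t)\quad\text{for }s\in[0,T_1],\qquad c_1\coloneqq(\eps_1/d)^de^{-dKT_1}.
\]
Fix $0<\rho<\min\{\tau,T_1\}$ with $e^{dK\rho}-1\le c_1/4$. Choose a normalized frame of length $t+\rho$ with $V(\gamma_{t+\rho})\ge\frac12c_1d^{-d}\,\Omega_d(t)$.

By \eqref{eq:gronwall} and Lemma~\ref{lem:basic}(a), every row of $\gamma_{t+\rho}$ has the form $g+g'$, where $g$ is a row of $\gamma(s)$ for some $s\in[t-\tau+\rho,t]$ and $g'\in(e^{K\rho}-1)B(\gamma_t)$. Take $d$ rows that realize $V(\gamma_{t+\rho})$, and let $M$ be the matrix of the corresponding vectors $g$. Expanding the determinant gives
\[
V(\gamma_{t+\rho})\le\abs{\det M}+(e^{dK\rho}-1)V(\gamma_t)\le\abs{\det M}+\tfrac14c_1d^{-d}\,\Omega_d(t).
\]
Thus $\abs{\det M}\ge c_0\Omega_d(t)$ with $c_0=\frac14c_1d^{-d}$. All unit vectors occur as rows of $E\coloneqq\gamma_tM^{-1}$ at times in $[-\tau+\rho,0]$, so $E$ is $\rho$-visible. This proves (a).

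Let $T_0,\eps$ be the constants of Proposition~\ref{prop:restart} for $d$ and $\rho$. The proposition gives a frame of length $t+T_0$ from $E$ to $E\,(\eps M)$. Multiplying it from the right by the powers of $\eps M$ and concatenating, we obtain
\[
e^{\Lambda_d(t+T_0)}\ge\eps^d\abs{\det M}\ge\eps^dc_0\,\Omega_d(t).
\]
This proves (b) for $t\ge2\tau$. For smaller $t$, use $\Omega_d(t)\le e^{2dK\tau}$.
\end{proof}

\subsection{Proof of the Main Results}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{th:gain}]
We treat the lower bounds on the error first and then construct the networks.
\begin{enumerate}[label=\arabic*.]
\item \textbf{Lower bounds.} The last statement of the theorem is Lemma~\ref{lem:small}. Part (b) follows from Lemma~\ref{lem:obstruction}, combined with Lemma~\ref{lem:frames}(b) if $K\tau>1/e$ and with Lemma~\ref{lem:basic}(d) if $d\le m$.

\item \textbf{Normalization.} For part (a), write $\Psi=K_\Psi\psi$ with a $1$-Lipschitz map $\psi$. It suffices to represent $\psi$, for every sufficiently large $T$, with $\norm W\le1$ and $\norm{\widetilde W}\le Ce^{-\Lambda_dT/d}$. Indeed, we can then multiply the transition by $w$ and the output layer by $K_\Psi/w$. None of the constants below depends on $\psi$ or $T$.

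\item \textbf{The case $d\le m$.} Here $\Lambda_d/d=K$. If $n\le m$, start from the constant function $(x,0)$ and solve $\dot y(t)=Ky(t)$ for the time $t=T-\tau/2$. The resulting state is $e^{Kt}$ times a $\tau/2$-visible map, and Lemma~\ref{lem:readout} completes the network. If $q\le m$, start from $E^{(n)}x$ and set $\dot y=K(\psi(x),0)$ on $[0,\tau/2]$. The differences are admissible by visibility. Then solve $\dot y(t)=Ky(t)$, which leads to $y(T)=\frac12K\tau e^{K(T-\tau/2)}(\psi(x),0)$.

\item \textbf{Equal growth in all directions.} From now on, let $K\tau>1/e$. For $t\ge2\tau$, take $\gamma$, $E$ and $M$ from Lemma~\ref{lem:frames}(a). Let $M=U_1\Sigma U_2^\top$ be a singular value decomposition, and let $\Pi$ be the matrix of a cyclic permutation of length $d$. The matrix $A\coloneqq d^{-1/2}U_2\Pi U_1^\top$ satisfies $\norm A\le1$, and
\begin{equation}\label{eq:equalize}
(MA)^d=d^{-d/2}\,U_1(\Sigma\Pi)^dU_1^\top=d^{-d/2}\abs{\det M}\cdot\mathrm{Id}_d.
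\end{equation}

\item \textbf{Assembling the network.} Write $\psi=\psi_2\circ\psi_1$ with $\psi_1:\R^n\to\R^d$ and $\psi_2:\R^d\to\R^q$, where one factor is $\psi$ and the other is the identity. We apply Proposition~\ref{prop:restart} in dimension $n$ with $P=\gamma_0A\psi_1$, and in dimension $d$ with $P=\gamma_0A$. This gives
\[
E^{(n)}\xrightarrow{t+T_0'}\eps'EMA\psi_1,\qquad E\xrightarrow{t+T_0}\eps EMA,
\]
with constants $T_0,T_0',\eps,\eps'$ that do not depend on $t$. Use the first transition once and then the second $d-1$ times. By \eqref{eq:equalize}, we reach the state $\alpha E\psi_1$ with
\[
\alpha=\eps'\eps^{d-1}d^{-d/2}\abs{\det M}\ge\eps'\eps^{d-1}d^{-d/2}c_0\,e^{\Lambda_dt}.
\]
Lemma~\ref{lem:readout} for $E$ and $\psi_2$ adds a transition $\alpha E\psi_1\xrightarrow{\rho}\alpha Q\circ\psi_1$. The output layer $\widetilde W=\Gamma/\alpha$ then returns $\psi$. The total depth is
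\[
T=dt+T_0'+(d-1)T_0+\rho.
\]
Every sufficiently large $T$ is of this form, and $\norm{\widetilde W}\le Ce^{-\Lambda_dT/d}$, as required in step 2.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Statements (a) and (c) are equivalent by Lemma~\ref{lem:discrete}. Statement (b) implies (a), since Lipschitz maps are dense. Let $d=\min\{n,q\}$.

If $K\tau\le1/e$, Theorem~\ref{th:gain} gives (b) for $d\le m$. For $d>m$, it shows that $\inf_T\mathcal E_T>0$ for large $K_\Psi$, so (a) fails.

If $K\tau>1/e$, the same theorem gives (b) for $\Lambda_d>0$ and excludes (a) for $\Lambda_d\le0$. It remains to note that $\Lambda_d>0$ for all $d\le\meff$. Universality holds for $n=q=\meff$. It passes to $n=q=d$ by setting inputs to zero and discarding outputs, and this forces $\Lambda_d>0$.
\end{proof}

\section{Conclusion and Outlook}

We have shown that the memory capacity of \cite{KK} counts dimensions. Up to $K\tau=1/e$, a deep neural DDE with bounded weights has the effective width $m$, even though its layers have access to the whole history. Beyond $1/e$, volume growth is the only obstruction to universality, and the effective width is $m(K\tau+O(1))$. The smallest universal width is larger than $\min\{n,q\}/(K\tau+1)$ and at most $\lceil\min\{n,q\}/(K\tau)\rceil$. Estimate \eqref{eq:jacobian} also limits how far shortcut connections can mitigate vanishing gradients, a question raised in \cite{KK}. For $n=q>m(K\tau+1)$, the Jacobian determinant of every network decays exponentially with the depth.

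The criterion in Theorem~\ref{th:main} is exact, but we have not found a closed formula for $\Lambda_d$ when $d>m$. For $\nu>1/9$, the explicit conditions \eqref{eq:intro} locate the critical capacity only within an interval of length less than one. It also remains open whether training finds networks that come close to the optimal depth.

\end{document}
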